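\documentclass[10pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\av}[1]{\langle #1\rangle}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Lip}{Lip}

\title{An elementary proof of the fully lifted formula for ReLU injectivity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\centerline{\bf Abstract}\medskip

A Gaussian ReLU layer is injective when the objective of the associated $\ell_0$ spherical perceptron is positive. Stojnic expressed the limit of this objective through stationary points of a fully lifted random dual. We give a self-contained proof of that formula which also identifies the relevant stationary points. Its core is an overlap estimate obtained from one integration by parts and a telescoping sum. One bound then follows by adding rows one at a time, and the other by exchanging rows for linear equations. The proof uses no probability cascades, ultrametricity, synchronization theorem or partial differential equations, and it never changes the dimension.

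\bigskip\noindent{\bf Index Terms: Injectivity; ReLU networks; Random duality; Parisi formula}.

\section{Introduction}

The input of a neural network layer can be recovered from its output only if the layer is injective. For the map $x\mapsto\max(Ax,0)$ with an $m\times n$ Gaussian matrix $A$, this depends on the ratio $m/n$. The critical ratio is called the \emph{injectivity capacity}.

Stojnic \cite{Sto} approaches it through a nonconvex random optimization problem. His main result, \cite[Theorem 2]{Sto}, equates the limiting optimal value with a stationary value of an explicit functional that has $r$ levels of ``lifting''. It is deduced from fully lifted random duality theory \cite{StoFl}, whose stationarized frame is taken as a hypothesis. As Xie \cite{Xie} points out, that hypothesis includes the control of overlaps along an interpolation. We prove the formula without it.

\subsection{Our contributions}

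\begin{itemize}
\item We show in a few lines that an optimized external field makes the overlaps nearly deterministic, level by level (Lemma \ref{lem:overlap}). This is all we need to know about the Gibbs measure.
\item We derive both bounds from this estimate and a computation for a single row (Section \ref{sec:main}). The argument also justifies the Lagrange multiplier for the nonconvex $\ell_0$ constraint.
\item We prove that the limit is the supremum of the stationary values of the random dual, truncated at zero. The injectivity capacity follows (Section \ref{sec:prac}).
\end{itemize}

\section{Random primal and random dual -- mathematical setup}\label{sec:setup}

Let $A\in\R^{m\times n}$ have independent standard normal entries and rows $a_i$, and let $m/n\to\alpha\in(0,\infty)$. Let $\cC\subset\R^m$ be the closed set of vectors with fewer than $n$ positive entries. The \emph{random primal}, which is $\xi_{feas}(0)/\sqrt n$ in \cite{Sto}, is
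\[
\xi_n=\frac1{\sqrt n}\min_{|x|=1,\ z\in\cC}\ \max_{|y|=1}\ y\cdot(Ax-z)
=\frac1{\sqrt n}\min_{|x|=1}\dist(Ax,\cC).
\]
The layer is injective with probability $\Pp(\xi_n>0)$, by \cite[Proposition 1.1]{MBBDN}. We use this fact only in Corollary \ref{cor:cap}.

A \emph{profile} is a nondecreasing step function $c:(0,1]\to[0,\infty)$, equal to $c_k$ on $(p_{k-1},p_k]$ for some $0=p_0\le\dots\le p_r=1$. With $g$ standard normal, put
\[
T_{c,v}U(z)=\frac1c\log\E e^{cU(z+\sqrt v g)},\qquad
\Phi_c[U]=\Phi_{p,c}[U]=T_{c_1,p_1-p_0}\cdots T_{c_r,p_r-p_{r-1}}U(0),
\]
where $T_{0,v}U(z)=\E U(z+\sqrt vg)$. Since $T_{c,v}T_{c,v'}=T_{c,v+v'}$, subdividing a step does not change $\Phi_c$. The \emph{random dual} at level $r$ is
\begin{equation}\label{eq:dual}
\bar\psi_r=\frac12\sum_{k=1}^rc_k(p_kq_k-p_{k-1}q_{k-1})-\gamma_q-\Phi_{q,c}\Big[\frac{z^2}{4\gamma_q}\Big]
+\gamma_p-\frac{\nu}{2\gamma_p}-\alpha\Phi_{p,c}\Big[-\frac{\min(z_+^2,2\nu)}{4\gamma_p}\Big].
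\end{equation}
Its domain is given by $\gamma_p,\nu>0$ and
\[
0=p_0<\dots<p_r=1,\quad 0=q_0<\dots<q_r=1,\quad 0=c_1<\dots<c_r,\quad 2\gamma_q>\sum_kc_k(q_k-q_{k-1}).
\]
A \emph{stationary value} is a value at a point where the derivatives in all free variables vanish. The function \eqref{eq:dual} is $\bar\psi_{rd}$ of \cite[Theorem 2]{Sto}, with the levels numbered in reverse and the terms linear in $\nu$ collected. The sign inside the last term is the one used in the evaluations of \cite[Section 4.1]{Sto}.

We also need a reduced functional. For $\theta,\chi\ge0$ let $U_{\theta,\chi}(z)=-\min\{z_+^2/(1+2\chi),\theta\}$. For $\chi>0$ let
\[
L(s)=\chi+\int_s^1c,\qquad S(c,\chi)=\frac12\int_0^1\frac{ds}{L(s)},\qquad
\cQ(\theta,\chi,c)=-\theta-\alpha\Phi_c[U_{\theta,\chi}]-S(c,\chi).
\]
Let $Q_*$ be the supremum of $\cQ$ over $\theta\ge0$, $\chi>0$ and all profiles. Taking $\theta=0$ and $\chi\to\infty$ shows that $Q_*\ge0$.

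\begin{theorem}\label{thm:main}
For every $\alpha>0$, $\xi_n$ converges in $L^2$ to $\sqrt{Q_*}$, and
\begin{equation}\label{eq:main}
\lim_{n\to\infty}\E\xi_n=\sqrt{Q_*}=\sup\Big(\{0\}\cup\bigcup_{r\ge1}\{\text{stationary values of }\bar\psi_r\}\Big).
\end{equation}
\end{theorem}

The statement in \cite{Sto} leaves $r$ and the solution of the stationarity system unspecified, and it is applied there by increasing $r$ until the values settle. Formula \eqref{eq:main} makes this precise. The equality cannot hold for every stationary point. For $r=1$ the stationary value is $-1+(\alpha\E\min(g_+^2,2\nu)-2\nu)^{1/2}$ with $\alpha\Pp(g>\sqrt{2\nu})=1$. This tends to $-1$ as $\alpha\downarrow2$, whereas $\xi_n\ge0$.

\subsection{Related technical results}

Bounds on the capacity were proved in \cite{PKLDH,MBBDN}, and \cite{MBBDN} predicted the value $\approx6.698$ by the replica method. Variational formulas for the free energy of the spherical perceptron were obtained in 2026 by OpenAI \cite{OAI}, by Aronow and Lopatto \cite{AL2}, and in a further preprint on Lipschitz activations. For these works we rely on the account of Chen and Mourrat \cite[Section 1.2]{CM}, who develop a Hamilton--Jacobi approach.

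The closest work is that of Xie \cite{Xie}, who proves the sharp injectivity threshold. His objective is the number of positive entries of $Ax$, rather than $\xi_n$. His proof passes through the Ghirlanda--Guerra identities \cite{GG}, ultrametricity \cite{Pan}, synchronization and approximation by cascades. Here Lemma \ref{lem:overlap} replaces all four.

Several of our ideas come from earlier work. Obtaining concentration by optimizing over a hierarchical field is due to Mourrat \cite{Mou}, and Xie uses it for the perceptron. Combining concentration with integration by parts is the mechanism of \cite{GG}. Aronow and Lopatto \cite{AL1} and Ho \cite{Ho} control overlaps level by level through the Brascamp--Lieb inequality and a comparison of the Hessian with the conditional covariance; see also \cite{EK}. We use a discrete form of that comparison. Lemma \ref{lem:row} is Guerra's interpolation \cite{Gue} for one row. The exchange in Section \ref{sec:exchange} is a cavity argument in the spirit of \cite{ASS}, and a fixed-dimension counterpart of Xie's restriction to a random subspace. The square root trick and the closed form relations \eqref{eq:closed} appear in \cite{Sto,StoNeg}.

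The proof of Theorem \ref{thm:main} invokes none of these results. It uses only textbook facts \cite{BLM,Ver}: Gaussian concentration, the bounded differences inequality, the bound $\E\|A\|\le\sqrt m+\sqrt n$, and the existence of $\tau$-nets of the unit sphere of size at most $(3/\tau)^n$ for $\tau\le1$.

\subsection{Free energy view}

The squared distance from $z$ to $\cC$ is the sum of all but the $n-1$ largest of the numbers $(z_i)_+^2$. Hence
\begin{equation}\label{eq:dist}
-\dist(z,\cC)^2=\min_{\theta\ge0}\Big\{\sum_{i\le m}U_{\theta,0}(z_i)+(n-1)\theta\Big\}.
\end{equation}
The minimum is attained at the $n$th largest of these numbers (at $0$ if $m<n$), which is at most $|z|^2/n$. We also record a Gaussian integral, valid for $\lambda<0$ or $\lambda>cv$, and its iterate:
\begin{equation}\label{eq:quad}
T_{c,v}\Big[\frac{z^2}{2\lambda}\Big]=\frac{z^2}{2(\lambda-cv)}+\frac12\int_0^v\frac{d\tau}{\lambda-c\tau},
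\qquad \Phi_c\Big[-\frac{z^2}{2\chi}\Big]=-S(c,\chi).
\end{equation}

Fix $\beta\ge1$ and an integer $K\ge2$, and let $\delta=\beta/K$. We sort independent random variables into blocks $\omega_1,\dots,\omega_K$. All Gaussian rows belong to $\omega_1$, and a uniform point $x$ of the unit sphere belongs to $\omega_K$. For a function $X$ of the blocks, define
\[
X_K=X,\qquad X_{k-1}=\frac1{k\delta}\log\E_{\omega_k}e^{k\delta X_k},\qquad \varphi(X)=X_0.
\]
The maps $X\mapsto X_k$ are monotone and commute with adding constants. They are additive on functions of disjoint sets of variables.

A \emph{Hamiltonian} $H$ is a function of $x$ and the rows only. A cap of radius $1/\beta$ has measure at least $(3\beta)^{-n}$, so Jensen's inequality gives
\begin{equation}\label{eq:temp}
\E\max_xH-\frac{\E\Lip_x(H)+n\log(3\beta)}{\beta}\le\varphi(H)\le\frac1\delta\log\E e^{\delta\max_xH}.
\end{equation}

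The \emph{tilted law} of $X$ draws the blocks in order, giving $\omega_k$ the conditional density $e^{k\delta(X_k-X_{k-1})}$. Its density with respect to the product law is
\begin{equation}\label{eq:density}
\exp\Big(\beta X-\delta\sum_{k=0}^{K-1}X_k\Big).
\end{equation}
In the free energy computations, $\av\cdot$, $\Var$ and $\Cov$ refer to this law, and a subscript $k$ means conditioning on $\omega_1,\dots,\omega_k$. Let $Y^{(k)}$ be the value of $Y$ after the blocks beyond the $k$th are resampled from their conditional tilted law. The \emph{overlap} at level $k$ is $R_k=x\cdot x^{(k)}$.

Call $p$ \emph{ordered} if $0=p_0\le p_1\le\dots\le p_K=1$. For such $p$, let $c^p$ be the profile equal to $k\delta$ on $(p_{k-1},p_k]$, and put
\[
D(X,p)=\delta\sum_{k=1}^{K-1}\av{(R_k-p_k)^2}.
\]
We differentiate and integrate by parts only for functions $X,Y$ of at most linear growth in the Gaussian variables, so all such operations are justified by dominated convergence.

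\begin{lemma}\label{lem:calc}
(a) At $s=0$ we have $\partial_s(X+sY)_k=\av Y_k$ and $\partial_s^2(X+sY)_k\ge\delta\Var_k(Y)$. In particular, $\varphi$ is convex.

(b) If $|X-\tilde X|\le B$, the tilted densities of $X$ and $\tilde X$ differ by a factor of at most $e^{2\beta B}$, and $D(\tilde X,p)\le e^{4\beta B}D(X,p)$.
\end{lemma}

\begin{proof}
(a) Differentiating the recursion in $s$ gives
\[
X'_{k-1}=\av{X'_k}_{k-1},\qquad X''_{k-1}=\av{X''_k}_{k-1}+k\delta\av{(X'_k-X'_{k-1})^2}_{k-1}.
\]
Thus $X'_k=\av Y_k$. The second claim follows because the increments of this martingale are orthogonal.

(b) Given the first $k$ blocks, $0\le k<K$, the others have density $\exp(\beta X-\delta\sum_{k<j<K}X_j-(k+1)\delta X_k)$. The absolute values of the coefficients add up to $2\beta$, and each $X_j$ changes by at most $B$. The joint density of a sample and its resampled copy is a product of two such factors.
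\end{proof}

\section{Connecting the random primal to the reduced dual}\label{sec:main}

Constants $C$ may depend on $\beta$ and the other fixed parameters, but never on $\delta$, $K$ or $n$. The notation $o(\cdot)$ refers to $n\to\infty$ with all parameters, including $\delta$, fixed.

\subsection{Concentration of the overlaps}

Add a standard Gaussian vector $g_k\in\R^n$ to each block $\omega_k$. For $t\in\R^K$ put $h_k=\sqrt n\sum_{j\le k}t_jg_j$. Let $H$ be a bounded Hamiltonian. The function $\varphi(H+x\cdot h_K)$ is even and convex in each $t_k$, hence nondecreasing in $|t_k|$. Using $x\cdot g_k\le|g_k|$, additivity and Gaussian concentration, we get
\begin{equation}\label{eq:crude}
\varphi(H)\le\varphi(H+x\cdot h_K)\le\varphi(H)+n\sum_{k=1}^K\Big(|t_k|+\frac{k\delta}2t_k^2\Big).
\end{equation}
Put $\epsilon=n^{-1/4}$. Given numbers $\Lambda_k$ with $k\delta<\Lambda_k\le n^{1/4}$, define
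\begin{equation}\label{eq:J}
J(H)=\max_{t\in\R^K}\Big\{\varphi(H+x\cdot h_K)-\frac n2\sum_{k=1}^K\Lambda_k(t_k-\epsilon)^2\Big\}.
\end{equation}
By \eqref{eq:crude}, the maximum is attained and $J(H)\ge\varphi(H)$. Maximizers are deterministic, since $\varphi$ averages over all the randomness.

\begin{lemma}\label{lem:overlap}
Let $t$ be a maximizer in \eqref{eq:J}, let $X=H+x\cdot h_K$, and put $\bar p_0=0$ and $\bar p_k=\av{R_k}$ for $k\ge1$. Then $\bar p$ is ordered and, for $n\ge n_0(\delta,K)$,
\[
D(X,\bar p)\le3\delta,\qquad\qquad \beta-\delta\sum_{j=k}^{K-1}\bar p_j\le\Lambda_k\quad(1\le k\le K).
\]
\end{lemma}

\begin{proof}
Let $\mu_k=\av x_k$, $\Sigma_k=\Cov_k(x)$ and $\rho_k=x\cdot\mu_k$. Since $\mu_k$ is a martingale ending at the unit vector $x$, the numbers $\bar p_k=\av{\rho_k}=\av{|\mu_k|^2}$, $k\ge1$, increase to $1$, and
\begin{equation}\label{eq:mart}
\sum_{k=1}^K\av{|\mu_k-\mu_{k-1}|^2}\le1.
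\end{equation}

We have $t_k\ge\epsilon$, since otherwise $\max(|t_k|,\epsilon)$ would do strictly better. By Lemma \ref{lem:calc}(a), the first and second order conditions at the maximum give $\av{x\cdot g_k}=\sqrt n\Lambda_k(t_k-\epsilon)$ and $\delta\Var(x\cdot g_k)\le\Lambda_k$. So $Y_k=x\cdot g_k/(\sqrt n\,t_k)$ satisfies
\begin{equation}\label{eq:Y}
\av{Y_k}\le\Lambda_k,\qquad \Var Y_k\le n^{-1/4}/\delta.
\end{equation}

Now use $h_1,\dots,h_K$ as coordinates in place of $g_1,\dots,g_K$. The function $X_k$ depends only on $h_k$ and the rows. By Lemma \ref{lem:calc}(a), its gradient in $h_k$ is $\mu_k$ and its Hessian is at least $\delta\Sigma_k$. The tilted density in these coordinates is proportional to \eqref{eq:density} times $\exp(-\sum_j|h_j-h_{j-1}|^2/(2nt_j^2))$. For $1\le k<K$, applying $x\cdot\nabla_{h_k}$ to its logarithm gives $Y_{k+1}-Y_k-\delta\rho_k$. Integration by parts therefore yields
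\begin{equation}\label{eq:ibp}
\av{(\delta\rho_k-Y_{k+1}+Y_k)f}=\av{x\cdot\nabla_{h_k}f}.
\end{equation}

Taking $f=1$ gives $\delta\bar p_k=\av{Y_{k+1}}-\av{Y_k}$. Given all other variables, $g_K$ is Gaussian with mean $\beta\sqrt n\,t_Kx$, so $\av{Y_K}=\beta$. Summing and using \eqref{eq:Y} proves the second inequality of the lemma.

For $|f|\le1$, \eqref{eq:Y} and \eqref{eq:ibp} now give
\[
\delta\Cov(\rho_k,f)=\av{x\cdot\nabla_{h_k}f}+o(1),
\]
uniformly in $H$ and $\Lambda$. We use this twice. First take $f=\rho_{k-1}$, which does not depend on $h_k$. Then $\Cov(\rho_k,\rho_{k-1})=o(1)$, and so
\[
\Var\rho_k\le\Var(\rho_k-\rho_{k-1})+o(1)\le\av{|\mu_k-\mu_{k-1}|^2}+o(1).
\]
Next take $f=\rho_k$. The Hessian bound gives $\av{x\cdot\Sigma_kx}\le\Var\rho_k+o(1)$. Given the original sample, $R_k$ has mean $\rho_k$ and variance $x\cdot\Sigma_kx$. Hence
\[
\av{(R_k-\bar p_k)^2}=\Var\rho_k+\av{x\cdot\Sigma_kx}\le2\av{|\mu_k-\mu_{k-1}|^2}+o(1).
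\]
Summing over $k$ with \eqref{eq:mart} gives $D(X,\bar p)\le2\delta+o(1)$.
\end{proof}

\subsection{The effect of one row}

\begin{lemma}\label{lem:row}
Let $a$ be a Gaussian row on which $X$ does not depend, and let $\bar p$ be any ordered vector.

(a) If $U$ is bounded and Lipschitz, then
\[
\big|\varphi(X+U(a\cdot x))-\varphi(X)-\Phi_{c^{\bar p}}[U]\big|\le C\sqrt{D(X,\bar p)}.
\]

(b) If $p$ is ordered, $\chi\ge0$, and $\delta\sum_{j=k}^{K-1}(p_j-\bar p_j)\le\chi$ for all $k$, then
\[
\varphi(X+U_{\theta,0}(a\cdot x))-\varphi(X)\le\Phi_{c^p}[U_{\theta,\chi}]+C\sqrt{D(X,\bar p)}.
\]
Here $C$ depends only on $\beta$ and on bounds for $\|U\|_\infty$ and $\Lip(U)$, respectively for $\theta$.
\end{lemma}

\begin{proof}
In case (a) put $p=\bar p$ and $V_s=U$. In case (b) put $V_s=U_{\theta,(1-s)\chi}$. This function is bounded by $\theta$, is $2\sqrt\theta$-Lipschitz, and satisfies $\partial_sV_s=-\frac\chi2(V_s')^2$ away from its kink.

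Add a standard normal $u_k$ to each block $\omega_k$. For $s\in[0,1]$ set
\[
u=\sum_{k=1}^K\sqrt{p_k-p_{k-1}}\,u_k,\qquad z=\sqrt s\,a\cdot x+\sqrt{1-s}\,u,\qquad X^s=X+V_s(z),\qquad y=V_s'(z).
\]
Then $X^1$ is $X$ with the row added, and $\varphi(X^0)=\varphi(X)+\Phi_{c^p}[V_0]$ by additivity.

Suppose first that $V_s$ is smooth, and work with the tilted law of $X^s$. For $k\ge1$, Lemma \ref{lem:calc}(a) gives
\[
\nabla_aX^s_k=\sqrt s\av{yx}_k,\qquad
\partial_{u_j}X^s_k=\mathbf 1_{j\le k}\sqrt{(1-s)(p_j-p_{j-1})}\,\av y_k .
\]
Gaussian integration by parts against the density \eqref{eq:density} then gives
\[
\frac{\av{y\,a\cdot x}}{\sqrt s}=\av{V_s''(z)+\beta y^2}-\delta\sum_{k=1}^{K-1}\av{R_k\,yy^{(k)}},\qquad
\frac{\av{yu}}{\sqrt{1-s}}=\av{V_s''(z)+\beta y^2}-\delta\sum_{k=1}^{K-1}p_k\av{yy^{(k)}}.
\]
Half the difference of the left sides is $\av{y\,\partial_sz}$. Consequently
\begin{equation}\label{eq:interp}
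\varphi(X^1)-\varphi(X^0)=\int_0^1\Big(\av{(\partial_sV_s)(z)}+\frac\delta2\sum_{k=1}^{K-1}\av{(p_k-R_k)yy^{(k)}}\Big)ds.
\end{equation}
This identity extends to our $V_s$ by mollifying in $z$. Indeed, it contains only first derivatives, these converge boundedly almost everywhere, and $z$ has a density.

By Cauchy--Schwarz and Lemma \ref{lem:calc}(b), replacing each $R_k$ by $\bar p_k$ changes the integrand by at most
\[
\tfrac12\Lip(V_s)^2\sqrt{\beta D(X^s,\bar p)}\le C\sqrt{D(X,\bar p)}.
\]
In case (a) the new integrand is zero. In case (b), the numbers $\pi_k=\av{yy^{(k)}}=\av{\av y_k^2}$ satisfy $0\le\pi_1\le\dots\le\pi_{K-1}\le\av{y^2}$. Summation by parts gives $\delta\sum_k(p_k-\bar p_k)\pi_k\le\chi\av{y^2}$. Since $\av{(\partial_sV_s)(z)}=-\frac\chi2\av{y^2}$, the new integrand is nonpositive.
\end{proof}

\subsection{Lower bound -- adding rows}

\begin{proposition}\label{prop:low}
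$\liminf_n\E\xi_n^2\ge Q_*$.
\end{proposition}

\begin{proof}
Fix $\theta\ge0$, $\chi>0$ and a profile $c$. By continuity of $\cQ$ we may assume that the values of $c$ are positive rationals. Take an integer $\beta\ge\max c$, and let $1/\delta$ be a large multiple of their denominators. Then $c=c^p$ for an ordered $p$. In \eqref{eq:J} choose
\[
\Lambda_k=\chi+\beta-\delta\sum_{j=k}^{K-1}p_j\ \ge\ \chi+k\delta.
\]

Let $H_i=\sum_{l\le i}U_{\theta,0}(a_l\cdot x)$, and apply Lemma \ref{lem:overlap} at a maximizer $t$ for $J(H_i)$. The resulting $\bar p$ satisfies the hypothesis of Lemma \ref{lem:row}(b). Also $D(H_{i-1}+x\cdot h_K,\bar p)\le C\delta$ by Lemma \ref{lem:calc}(b). Using the same $t$ as a competitor for $J(H_{i-1})$, we obtain
\begin{equation}\label{eq:step1}
J(H_i)-J(H_{i-1})\le\Phi_c[U_{\theta,\chi}]+C\sqrt\delta.
\end{equation}

It remains to bound $J(0)$. Given $t$, put $\lambda_0=1/L(0)$ and $\lambda_k=\lambda_{k-1}+k\delta t_k^2$. We have $x\cdot h_K\le n\lambda_K/2+|h_K|^2/(2n\lambda_K)$. Applying \eqref{eq:quad} to each of the $n$ coordinates gives
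\begin{equation}\label{eq:entropy}
\frac2n\varphi(x\cdot h_K)-\sum_k\Lambda_kt_k^2\le\lambda_0+\sum_{k=1}^K\int_{\lambda_{k-1}}^{\lambda_k}\Big(1-\frac{\Lambda_k-1/\lambda}{k\delta}\Big)d\lambda.
\end{equation}
For every $s\in[0,1]$ and every $k$,
\[
L(s)=\chi+\delta\sum_{j=0}^{K-1}\big(1-\max(s,p_j)\big)\le\Lambda_k-k\delta s.
\]
For $\lambda\ge\lambda_0$, use this at the largest $s$ with $L(s)\ge1/\lambda$. It shows that the integrand in \eqref{eq:entropy} is at most $1-s$, which is the measure of $\{1/L>\lambda\}\subset[0,1]$. For $\lambda<\lambda_0$ this measure is $1$. So the right side of \eqref{eq:entropy} is at most $\int_0^1ds/L=2S(c,\chi)$.

By \eqref{eq:crude}, the maximizers for $J(0)$ are bounded uniformly in $n$. The shift by $\epsilon$ thus costs $o(n)$, and $J(0)\le nS(c,\chi)+o(n)$. Summing \eqref{eq:step1} gives
\[
\varphi(H_m)\le J(H_m)\le m\Phi_c[U_{\theta,\chi}]+nS(c,\chi)+Cn\sqrt\delta+o(n).
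\]
By \eqref{eq:dist}, $n\xi_n^2\ge-\max_xH_m-n\theta$. Apply \eqref{eq:temp} with $\Lip_x(H_m)\le2\sqrt{\theta m}\|A\|$. Letting $n\to\infty$, then $\delta\to0$, then $\beta\to\infty$ gives $\liminf\E\xi_n^2\ge\cQ(\theta,\chi,c)$.
\end{proof}

In particular $Q_*<\infty$, since $\xi_n\le\|A\|/\sqrt n$.

\subsection{Upper bound -- exchanging rows}\label{sec:exchange}

By \eqref{eq:quad}, $-S(c,\chi)$ is the effect of a row with potential $-z^2/(2\chi)$, which is a softened linear equation. Any $n-1$ homogeneous equations have a solution on the sphere. We start from such equations and exchange them for the rows of $A$. Per equation, the free energy then changes by about $-\cQ$ at some parameter value, and we need not know which.

\begin{proposition}\label{prop:up}
$\limsup_n\E\xi_n^2\le Q_*$.
\end{proposition}

\begin{proof}
Put $\Theta=(2+\sqrt\alpha)^2$. Fix $\chi,\eta>0$, $\beta\ge1$, and positive integers $M,N$ with $\alpha<M/N<\alpha+\eta$. Take $\Lambda_k=n^{1/4}$ for all $k$. By \eqref{eq:crude}, $J(H)=\varphi(H)+o(n)$ uniformly in $H$.

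\smallskip\noindent\emph{(i) Truncation.} Let $W(z)=\max\{-z^2/(2\chi),-B\}$. We fix $B$, independently of $\delta$, so large that
\begin{equation}\label{eq:trunc}
\Phi_c[W]\le-S(c,\chi)+\eta\qquad\text{for every profile }c\le\beta.
\end{equation}
To see that this is possible, round $c$ up to $\bar c(s)=\lceil\ell\,c(\lceil\ell s\rceil/\ell)\rceil/\ell$ for a large integer $\ell$. Then $\int(\bar c-c)\le(\beta+1)/\ell$, so $S(c,\chi)-S(\bar c,\chi)\le(\beta+1)/(2\ell\chi^2)<\eta/2$. By Jensen's inequality, $\Phi_c[W]\le\Phi_{\bar c}[W]$. There are finitely many $\bar c$, and for each of them $\Phi_{\bar c}[W]\downarrow-S(\bar c,\chi)$ as $B\to\infty$, by \eqref{eq:quad}.

\smallskip\noindent\emph{(ii) Intermediate systems.} Let $j_*=\lfloor(n-1)/N\rfloor$. Extend the sequence $(a_i)$, and take further independent Gaussian rows $a_i'$. For $0\le j\le j_*$ and $b\in\R$ define
\begin{align}
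G_{j,b}&=\min_{0\le\theta\le\Theta}\Big\{\sum_{i\le Mj}U_{\theta,0}(a_i\cdot x)+Nj\theta+\sqrt n(\theta-b)^2\Big\},\label{eq:G}\\
H_{j,b}&=G_{j,b}+\sum_{i\le N(j_*-j)}W(a_i'\cdot x),\qquad\quad
J_j=\max_b\big\{J(H_{j,b})-2\sqrt n\,b^2\big\}.\nonumber
\end{align}
The last maximum is attained, by continuity and because $H_{j,b}\le\sqrt n\,b^2$. Fix $j<j_*$ and a maximizing pair $(b,t)$ for $J_j$. Let $X=H_{j,b}+x\cdot h_K$, let $\bar p$ be given by Lemma \ref{lem:overlap}, and put $c=c^{\bar p}$.

\smallskip\noindent\emph{(iii) The multiplier concentrates.} The expression in braces in \eqref{eq:G} is jointly convex in $(\theta,b)$ and strongly convex in $\theta$. Let $\vartheta$ be its minimizer, a function of $x$ and the rows. Then $G_{j,b}$ is convex in $b$, with derivative $Z=2\sqrt n(b-\vartheta)$. Thus $H_{j,b+s}\ge H_{j,b}+sZ$, and so
\[
s\mapsto\varphi(X+sZ)-2\sqrt n(b+s)^2
\]
is maximal at $s=0$. Lemma \ref{lem:calc}(a) gives $\delta\Var Z\le4\sqrt n$, that is, $\Var\vartheta\le1/(\delta\sqrt n)$. Put $\bar\theta=\av\vartheta\in[0,\Theta]$.

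\smallskip\noindent\emph{(iv) One exchange.} Passing from $j$ to $j+1$ adds
\[
F(\theta)=\sum_{Mj<i\le M(j+1)}U_{\theta,0}(a_i\cdot x)+N\theta
\]
inside the braces. This function is $(M+N)$-Lipschitz in $\theta$, and the old expression is at least $G_{j,b}+\sqrt n(\theta-\vartheta)^2$. Therefore
\[
G_{j+1,b}\ge G_{j,b}+F(\bar\theta)-(M+N)|\vartheta-\bar\theta|-\frac{(M+N)^2}{4\sqrt n}.
\]
Form $\tilde X$ from $X$ by deleting the last $N$ terms $W(a_i'\cdot x)$ and adding $F(\bar\theta)$. Then $|\tilde X-X|\le C$. By (iii) and Lemma \ref{lem:calc}(b), $|\vartheta-\bar\theta|$ has mean $o(1)$ under the tilted law of $\tilde X$. Use $(b,t)$ as a competitor for $J_{j+1}$, and bound the convex function $\varphi$ below by its tangent at $\tilde X$. This gives
\[
J_{j+1}-J_j\ge\varphi(\tilde X)-\varphi(X)-o(1).
\]

Pass from $X$ to $\tilde X$ one row at a time. Every intermediate function is within $C$ of $X$, so it satisfies $D(\cdot,\bar p)\le C\delta$ with the same $\bar p$. Lemma \ref{lem:row}(a), used $M+N$ times, gives
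\[
\varphi(\tilde X)-\varphi(X)\ge M\Phi_c[U_{\bar\theta,0}]+N\bar\theta-N\Phi_c[W]-C\sqrt\delta.
\]
We have $U_{\bar\theta,0}\ge-\Theta$ and $U_{\bar\theta,0}\ge U_{\bar\theta,\chi}-2\chi\Theta$. Together with \eqref{eq:trunc} and $\cQ(\bar\theta,\chi,c)\le Q_*$, these give, uniformly in $j$,
\begin{equation}\label{eq:step2}
\frac{J_{j+1}-J_j}N\ge-Q_*-\eta(1+\Theta)-2\alpha\chi\Theta-C\sqrt\delta-o(1).
\end{equation}

\smallskip\noindent\emph{(v) The endpoints.} Let $A'$ have the $Nj_*<n$ rows $a_i'$. Then $H_{0,0}\ge-|A'x|^2/(2\chi)$. The right side has maximum $0$ on the sphere and Lipschitz constant at most $\|A'\|^2/\chi$. Since $\E\|A'\|^2\le5n$, \eqref{eq:temp} gives
\[
J_0\ge-n\,\frac{5/\chi+\log(3\beta)}\beta.
\]

At the other end, let $H^*$ be the right side of \eqref{eq:dist} at $z=Ax$, with $\theta$ restricted to $[0,\Theta]$. For large $n$ we have $Mj_*\ge m$. Since $U_{\theta,0}\le0$ and $(\theta-b)^2\le2\Theta^2+2b^2$, it follows that $H_{j_*,b}-2\sqrt n\,b^2\le H^*+2\sqrt n\,\Theta^2$. Changing one row changes $\max_xH^*$ by at most $\Theta$. So \eqref{eq:temp} and the bounded differences inequality give
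\[
J_{j_*}\le\E\max_xH^*+\delta m\Theta^2+o(n).
\]
Always $H^*\le0$, and $\max_xH^*=-n\xi_n^2$ when $\|A\|^2\le\Theta n$. The opposite event has exponentially small probability, and $n\xi_n^2\le\|A\|^2$. Hence $\E\max_xH^*\le-n\E\xi_n^2+o(n)$.

Summing \eqref{eq:step2} over $j$ now yields
\[
\limsup_n\E\xi_n^2\le Q_*+\eta(1+\Theta)+2\alpha\chi\Theta+\frac{5/\chi+\log(3\beta)}\beta+C\sqrt\delta.
\]
Let $\delta\to0$, then $\beta\to\infty$, and finally $\chi,\eta\to0$.
\end{proof}

The function $\xi_n$ is $n^{-1/2}$-Lipschitz in $A$, so its variance is at most $1/n$. Propositions \ref{prop:low} and \ref{prop:up} therefore show that $\xi_n\to\sqrt{Q_*}$ in $L^2$.

\section{Practical utilization}\label{sec:prac}

The rest of Theorem \ref{thm:main} is finite-dimensional calculus. At level $r$ we regard $\cQ$ as a function of $\theta,\chi>0$ and of $p,c$, ordered strictly as in the domain of \eqref{eq:dual}.

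\subsection{Closed form relations}

\begin{lemma}\label{lem:reduce}
At each level $r$, the positive stationary values of $\bar\psi_r$ are exactly the square roots of the positive stationary values of $\cQ$.
\end{lemma}

\begin{proof}
We first eliminate $q$ and $\gamma_q$. Let $\lambda(\tau)$ be the continuous function on $[0,1]$ with $\lambda(1)=2\gamma_q$ and slope $c_k$ on $(q_{k-1},q_k)$. It is positive on our domain. By \eqref{eq:quad}, the first three terms of \eqref{eq:dual} add up to $-\Gamma$, where
\[
\Gamma=\gamma_q+\frac12\int_0^1\frac{d\tau}{\lambda}-\frac12\sum_kc_k(p_kq_k-p_{k-1}q_{k-1}).
\]
Its derivatives are
\[
\partial_{\gamma_q}\Gamma=1-\int_0^1\frac{d\tau}{\lambda^2},\qquad
\partial_{q_k}\Gamma=\frac{c_{k+1}-c_k}2\Big(p_k-\int_0^{q_k}\frac{d\tau}{\lambda^2}\Big).
\]
They all vanish exactly when the substitution $s=\int_0^\tau\lambda^{-2}$ sends each $q_k$ to $p_k$. In that case $d(1/\lambda)/ds=-c(s)$, so $1/\lambda(\tau)=L(s)$ with $\chi=1/(2\gamma_q)$. The substitution can be reversed, and so these equations are equivalent to
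\begin{equation}\label{eq:closed}
\gamma_q=\frac1{2\chi},\qquad q_k=\int_0^{p_k}\frac{ds}{L^2},\qquad\int_0^1\frac{ds}{L^2}=1.
\end{equation}
The last integral decreases from $\infty$ to $0$ as $\chi$ increases, with nonzero derivative. So \eqref{eq:closed} has exactly one solution, and it is smooth in $(p,c)$. At this solution,
\[
\sum_kc_k(p_kq_k-p_{k-1}q_{k-1})=\int s\,d\lambda-\int\tau\,dL=2\gamma_q-2S(c,\chi)-\chi+\int_0^1\frac{d\tau}\lambda,
\]
whence $\Gamma=\chi/2+S(c,\chi)$. The last equation in \eqref{eq:closed} says precisely that $\chi/2+S(c,\chi)$ is stationary in $\chi$. Thus eliminating $(q,\gamma_q)$ from $\bar\psi_r$ gives the same function as eliminating $\chi$ from
\[
\Psi=\gamma_p-\frac\chi2-\frac\nu{2\gamma_p}-\alpha\Phi_c\Big[-\frac{\min(z_+^2,2\nu)}{4\gamma_p}\Big]-S(c,\chi).
\]
By the chain rule, $\bar\psi_r$ and $\Psi$ have the same stationary values.

Put $w=\gamma_p-\chi/2$. Multiplying $(c,\chi,\gamma_p)$ by $\sigma>0$ multiplies $w$ by $\sigma$ and $\Psi-w$ by $1/\sigma$, because $\Phi_{\sigma c}[U/\sigma]=\Phi_c[U]/\sigma$. Hence $\Psi=2w$ at every stationary point. On $\{w>0\}$ use the coordinates
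\[
p,\qquad w,\qquad\tilde c=\frac c{4w},\qquad\tilde\chi=\frac\chi{4w},\qquad\theta=\frac{2\nu w}{\gamma_p}.
\]
Since $1+2\tilde\chi=\gamma_p/w$, we have
\[
\Psi=w+\frac{\cQ(\theta,\tilde\chi,\tilde c)}{4w}.
\]
This is stationary exactly when $\cQ$ is stationary and $4w^2=\cQ$. Its value is then $\sqrt\cQ$.
\end{proof}

\subsection{Existence of stationary points}

\begin{lemma}\label{lem:exist}
Let $Q_r$ be the supremum of $\cQ$ over $\theta\ge0$, $\chi>0$ and profiles with at most $r$ positive values. If $Q_r>0$, then $Q_r$ is a stationary value of $\cQ$ at some level at most $r+1$.
\end{lemma}

\begin{proof}
Shifting $g$ by $c\sqrt v\,y$ and applying Jensen's inequality gives the first relation below. The second is a direct computation:
\begin{equation}\label{eq:shift}
T_{c,v}U(z)\ge\E U(z+cvy+\sqrt vg)-\frac{cvy^2}2,\qquad
\sup_y\Big\{U_{\theta,\chi}(z+\chi'y)-\frac{\chi'y^2}2\Big\}=U_{\theta,\chi+\chi'}(z).
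\end{equation}
Using the same $y=-\sigma/L(0)$ throughout, together with $U_{\theta,0}\ge-z_+^2$, we find
\[
\cQ+\theta+S\le\alpha\E(g-\sigma)_+^2+\frac{\alpha\sigma^2}{2L(0)}.
\]
The choices $\sigma=0$ and $\sigma=L(0)^{1/4}$ show that $\theta$, $S$ and $L(0)$ stay bounded along a maximizing sequence.

Let $v_k$ be the lengths of the steps. Pass to a subsequence along which $\theta$, $\chi$, $v_k$ and $c_kv_k$ converge, and each $c_k$ converges in $[0,\infty]$. The steps with $c_k\to\infty$ come last and have $v_k\to0$. Remove them, and add their masses $c_kv_k$ to $\chi$. Call the limiting parameters $(\theta^*,\chi^*,c^*)$. By \eqref{eq:shift},
\[
T_{c,v}U_{\theta,\chi}\ge U_{\theta,\chi+cv}-2\sqrt{\theta v},
\]
so $\liminf\Phi_c[U_{\theta,\chi}]\ge\Phi_{c^*}[U_{\theta^*,\chi^*}]$. Fatou's lemma gives $\liminf S\ge S(c^*,\chi^*)$. This forces $\chi^*>0$, because the integral defining $S(c^*,0)$ diverges. Hence the limit attains $Q_r$, and $\theta^*>0$ since $Q_r>0$.

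Suppose that $c^*$ equals $c_1>0$ near $0$. Replace it by $0$ on a short interval $(0,v]$. This changes $S$ by $O(v^2)$. Let $V_v$ be the result of applying to $U_{\theta^*,\chi^*}$ the operators that belong to $(v,1]$. Then $\Phi$ changes by
\[
T_{0,v}V_v(0)-T_{c_1,v}V_v(0)=-\tfrac12c_1vV_0'(0)^2+o(v).
\]
Here $V_0'(0)<0$, since $U_{\theta^*,\chi^*}$ is nonincreasing and not constant. So $\cQ$ would increase, a contradiction.

Thus $c^*$ starts at $0$. After deleting empty steps and merging equal ones, the maximizer lies in the open domain of a level at most $r+1$. There $\cQ$ is differentiable, so the maximizer is stationary.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Convergence to $\sqrt{Q_*}$ was proved in Section \ref{sec:main}. By Lemma \ref{lem:reduce}, no stationary value of any $\bar\psi_r$ exceeds $\sqrt{Q_*}$. This proves \eqref{eq:main} when $Q_*=0$. If $Q_*>0$, then $Q_r\uparrow Q_*$. By Lemmas \ref{lem:reduce} and \ref{lem:exist}, $\sqrt{Q_r}$ is a stationary value of the random dual for all large $r$.
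\end{proof}

\subsection{Injectivity capacity}

\begin{corollary}\label{cor:cap}
Let
\[
\alpha_*=\inf_{\theta,\chi>0,\ c}\ \frac{\theta+S(c,\chi)}{-\Phi_c[U_{\theta,\chi}]}.
\]
Some $\bar\psi_r$ has a positive stationary value if and only if $\alpha>\alpha_*$. The probability that the layer is injective tends to $1$ if $\alpha>\alpha_*$, and to $0$ if $\alpha<\alpha_*$.
\end{corollary}

The proof is in Appendix \ref{app:cap}. The existence of a sharp threshold was first proved in \cite{Xie}.

\section{Conclusion}

We proved the fully lifted formula for the $\ell_0$ spherical perceptron without assuming the stationarized frame. The key observation is that the variables $\rho_k$ at consecutive levels are nearly uncorrelated and, on average, close to each other. They must therefore be nearly constant. After that, rows can be added and removed at a computable cost. We have not shown that a finite level attains the supremum in \eqref{eq:main}, and we have not certified the numerical values in \cite{Sto,MBBDN}.

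\appendix
\section{Proof of Corollary \ref{cor:cap}}\label{app:cap}

By the definition of $\cQ$, we have $Q_*>0$ exactly when $\alpha>\alpha_*$. Theorem \ref{thm:main} thus gives every claim except the last. For $\alpha<\alpha_*$ we must turn an approximate solution into an exact one. We use uniform singular value bounds, as in \cite[Proposition A.4]{Xie}. The case $m<n$ is trivial, so assume $m\ge n$.

Choose $\eta\in(0,1/10)$ with $\alpha/(1-4\eta)<\alpha_*$. Put $k=\lceil\eta n\rceil$ and $d=n-4k$. Let $\hat A$ consist of the first $d$ columns of $A$. For suitable constants $C$ and $\tau>0$, the following hold with probability tending to one:
\begin{enumerate}
\item[(1)] There are a unit vector $x\in\R^d$ and a set $I$ of fewer than $d$ rows with $|(\hat A_{I^c}x)_+|=o(\sqrt n)$.
\item[(2)] $\|\hat A\|\le C\sqrt n$.
\item[(3)] Every submatrix formed by $d+k$ or by $d-k$ rows has least singular value at least $\tau\sqrt n$.
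\end{enumerate}
Item (1) is Theorem \ref{thm:main} for $\hat A$, and (2) is standard. For (3), each submatrix or its transpose has size $(l+k)\times l$ with $n/2\le l+k\le n$. If (2) holds and (3) fails for it, some point of a $\tau$-net of the sphere in $\R^l$ has image of norm at most $(1+C)\tau\sqrt n$. This has probability at most $(3/\tau)^l(C'\tau)^{l+k}\le(C'')^n\tau^{\eta n}$. For small $\tau$, a union bound over at most $2^m$ sets of rows proves (3).

By (3), fewer than $d+k$ entries of $\hat Ax$ lie in $(-\tau,\tau)$. Among those outside $I$, choose a set $I'$ of at most $d-k$ indices that leaves out at most $2k$. By (3) again, $\hat A_{I'}$ has a right inverse of norm at most $1/(\tau\sqrt n)$. So there is $v$ with $\hat A_{I'}v=-(\hat A_{I'}x)_+$ and $|v|=o(1)$.

An entry $i$ of $\hat A(x+v)$ can be positive only if $i\in I$, or $i$ was left out, or $i\notin I$ and $(\hat Ax)_i\ge\tau$, or $|(\hat Av)_i|\ge\tau$. By (1) and (2), the last two cases cover $o(n)$ indices. The total is at most $d+2k+o(n)<n$. Since $x+v\ne0$, padding it with zeros and normalizing shows that $\xi_n=0$. \qed

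\end{document}
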